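# Necessary and Sufficient Conditions for the Convergence of Semi–Discrete Optimal Control Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stable, convergent semi–discretizations of linear control systems in Hilbert spaces, with bounded control operator and closed bounded control set. For the discounted problem we prove an equivalence theorem. The values converge and the approximate optimal controls are minimizing, for all bounded Lipschitz costs, if and only if the trajectories converge in mean, uniformly in the control. When the control set is a neighbourhood of the origin, this amounts to uniform convergence of the transfer functions on a vertical line. We also give upper and lower error bounds in terms of transfer functions, with no regularity assumption on optimal controls. Convergence of the values alone is characterized for two classes of systems.

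**Key words:** optimal control, semi–discretization, equivalence theorem, transfer functions

**AMS Subject Classifications:** 49M25, 65J10, 93C25

## 1 Introduction

Consider a control system in a Hilbert space $H$,

$$y'=Ay+Bu,\qquad y(0)=x, \tag{1.1}$$

and a sequence of finite–dimensional models

$$y_n'=A_ny_n+B_nu,\qquad y_n(0)=P_nx. \tag{1.2}$$

The Lax equivalence theorem tells us when $y_n\to y$ for a given control. In optimal control the control changes with $n$, and two further properties are needed. The optimal values should converge, and controls computed from (1.2) should be nearly optimal for (1.1). We call a scheme with both properties *reliable*.

For quadratic costs the question goes back to Gibson [9]; see also [4] on the role of the adjoint semigroups. For Lipschitz costs, Ferretti [8, Theorems 3.2, 4.2, 5.1, 5.2] proved reliability under the condition that $y_n(t)-y(t)\to0$ at each time, uniformly in the control. We call this condition (P). His rates [8, Theorem 3.4] require optimal controls to exist and to satisfy error estimates, which in the examples are obtained from assumed smoothness.

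Chekroun, Kröner and Liu [5] extended the convergence theorem to Galerkin approximations of semilinear equations, again through uniform convergence of the trajectories. Error bounds for reduced models are given in [1], [6], [13], and transfer functions are a classical tool in the design of controllers by approximation [14]. These results give sufficient conditions and upper bounds. Converse questions have been studied for Markov decision processes [3], [10], but we know of no converse to the theorems of [8].

Our purpose is to find the exact conditions. For a stable, convergent scheme we prove the following.

1. For any closed bounded control set, reliability for all bounded Lipschitz discounted costs is *equivalent* to a mean version (M) of (P) (Theorem 3.2). Condition (M) is strictly weaker than (P). Condition (P) itself is equivalent to reliability for all Lipschitz Bolza problems (Theorem 4.1).
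2. If the origin is interior to the control set, (M) is equivalent to $\delta_n\to0$, where $\delta_n$ is the uniform distance between the transfer functions on a vertical line (Proposition 2.1).
3. The error due to the discretization of the dynamics is bounded in terms of $\delta_n$ and the error of the free motion (Theorem 3.3). For uniformly bounded semigroups, with the origin interior to the control set and at least two controls, the worst loss of optimality from $x=0$ lies between $c\delta_n/|\ln\delta_n|$ and $C\delta_n|\ln\delta_n|^{1/2}$ (Theorem 3.4).
4. If $e^{tA}B$ is compact and the origin is interior to the control set, convergence of the values alone, for all costs, is equivalent to $\delta_n\to0$ (Theorem 5.1). For diagonal schemes and fully actuated conservative systems with bounded spectral gaps, it is equivalent to the same condition up to a rescaling of time (Theorem 5.2).

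Section 2 compares the conditions. Sections 3 and 4 treat the infinite and the finite horizon, and Section 5 the values alone. Section 6 contains examples, among them the exact amount of filtering needed by difference schemes for the transport equation.

## 2 The Evolution Equation and Its Approximation

Let $H,V$ be real separable Hilbert spaces. The following assumptions hold throughout.

**(h1)** $A$ generates a strongly continuous semigroup on $H$, and $B\in\mathcal L(V,H)$. The set $U\subset V$ is nonempty and closed, and $\|u\|\le R$ on $U$.

**(h2)** $P_n,\Pi_n$ are bounded linear projections onto finite–dimensional subspaces $H_n\subset H$, $V_n\subset V$. They converge strongly to the identity, and $\Pi_nU\subset U$.

**(h3)** $A_n\in\mathcal L(H_n)$, $B_n\in\mathcal L(V_n,H_n)$, and $\|e^{tA}\|,\|e^{tA_n}\|\le Ce^{\kappa t}$ with $C$ and $\kappa\ge0$ independent of $n$. Moreover $e^{tA_n}P_nx\to e^{tA}x$ and $B_n\Pi_nw\to Bw$ for all $t\ge0$, $x\in H$, $w\in V$.

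By uniform boundedness there is $N$ such that $\|e^{tA}B\|,\|e^{tA_n}B_n\|\le Ne^{\kappa t}$. Let $\mathcal U$ and $\mathcal U_n$ be the sets of measurable controls with values in $U$ and in $U_n=U\cap V_n$. We denote the mild solutions of (1.1), (1.2) by $y(x,t,u)$, $y_n(x,t,u)$. For $u\in\mathcal U_n$ their difference is

$$\eta_n(x,t,u)=z_n(x,t)+\int_0^tK_n(s)u(t-s)\,ds,$$

where

$$z_n(x,t)=e^{tA}x-e^{tA_n}P_nx,\qquad K_n(t)=e^{tA}B-e^{tA_n}B_n\in\mathcal L(V_n,H).$$

By (h3), $z_n(x,t)\to0$ and $K_n(t)\Pi_nw\to0$. On the complexified spaces we define, for $\sigma>\kappa$,

$$D_n(s)=(s-A)^{-1}B-(s-A_n)^{-1}B_n,\qquad \delta_n(\sigma)=\sup_{\operatorname{Re}s=\sigma}\|D_n(s)\|_{\mathcal L(V_n,H)}.$$

The three conditions of interest are

$$\sup_{u\in\mathcal U_n}\|\eta_n(x,t,u)\|\to0\quad\text{for all }x,t, \tag{P}$$

$$\sup_{u\in\mathcal U_n}\int_0^T\|\eta_n(x,t,u)\|\,dt\to0\quad\text{for all }T, \tag{M}$$

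$$\delta_n(\sigma)\to0. \tag{F}$$

Condition (P) is hypothesis (2.3) of [8]. By dominated convergence, (M) does not depend on $x$.

The function $D_n$ is the Laplace transform of $K_n$, so $\delta_n(\sigma)\le2N/(\sigma-\kappa)$. By the three lines theorem $\delta_n$ is logarithmically convex, and hence also nonincreasing. It follows that (F) does not depend on $\sigma$.

**Proposition 2.1** *Each of (P), (F) implies (M). If $0$ is interior to $U$, then (M) implies (F). If $U$ is compact, then (P) holds.*

**Proof:** Dominated convergence shows that (P) implies (M). Plancherel's theorem gives, for $u\in\mathcal U_n$,

$$\|e^{-\sigma t}\eta_n(x,t,u)\|_{L^2(0,\infty)}\le\xi_n:=\|e^{-\sigma t}z_n(x,t)\|_{L^2(0,\infty)}+\frac{R\,\delta_n(\sigma)}{\sqrt{2\sigma}}. \tag{2.1}$$

Hence (F) implies (M).

Conversely, splitting complex vectors into real and imaginary parts, we find $\omega\in\mathbb R$ and a real unit vector $w\in V_n$ with

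$$\|D_n(\sigma+i\omega)w\|\ge\delta_n(\sigma)/2. \tag{2.2}$$

Let $\alpha\ge0$ and $\mu=\sigma+\alpha$. The Laplace transform of $e^{-\alpha t}\cos\omega t$ at $\sigma+i\omega$ equals $(\mu+i\omega)/(\mu(\mu+2i\omega))$, whose modulus is at least $1/(2\mu)$. Thus $u(t)=e^{-\alpha t}\cos(\omega t)\,w$ satisfies

$$\int_0^\infty e^{-\sigma t}\|(K_n*u)(t)\|\,dt\ge\frac{\|D_n(\sigma+i\omega)w\|}{2(\sigma+\alpha)}. \tag{2.3}$$

If $0$ is interior to $U$, a fixed multiple of $u$ is admissible. The tails of the integral are uniformly small, so (M) implies (F).

If $U$ is compact, then $\sup_{w\in U}\|K_n(t)\Pi_nw\|\to0$ for every $t$, and (P) follows by dominated convergence. ■

## 3 The Infinite Horizon Problem

Fix $\lambda>0$. In this section a *cost* is a function $g:H\times U\to\mathbb R$ such that

$$|g|\le M_g,\qquad |g(y,u)-g(y',u')|\le L_g(\|y-y'\|+\|u-u'\|).$$

We put

$$J(x,u)=\int_0^\infty e^{-\lambda t}g(y(x,t,u),u(t))\,dt,$$

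and define $J_n(x,u)$ in the same way with $y_n$. The relevant values are

$$v=\inf_{\mathcal U}J,\qquad v_n=\inf_{\mathcal U_n}J_n,\qquad \bar v_n=\inf_{\mathcal U_n}J.$$

The difference $\bar v_n-v\ge0$ is the price of restricting the controls to $U_n$. It does not depend on $A_n,B_n$.

For fixed $u\in\mathcal U$, dominated convergence shows that $J(x,\Pi_nu)$ and $J_n(x,\Pi_nu)$ tend to $J(x,u)$. Therefore

$$\bar v_n(x)\to v(x),\qquad \limsup_n v_n(x)\le v(x). \tag{3.1}$$

With $\Delta_n=\sup_{u\in\mathcal U_n}|J(x,u)-J_n(x,u)|$ we also have, for $u\in\mathcal U_n$,

$$|v_n(x)-\bar v_n(x)|\le\Delta_n,\qquad J(x,u)-\bar v_n(x)\le J_n(x,u)-v_n(x)+2\Delta_n. \tag{3.2}$$

The scheme is *reliable* at $x$ for a given cost if $v_n(x)\to v(x)$, and if $J(x,u_n)\to v(x)$ whenever $u_n\in\mathcal U_n$ and $J_n(x,u_n)-v_n(x)\to0$.

The difficulty in proving that (M) is necessary is that a cost sees only the current pair $(y,u)$, and knows neither $t$ nor $n$. We will show that the error can be detected in a direction determined by one past value of the control. We then modify the control on a small set of times so that it displays a code for that value.

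To keep the codes of different indices apart we use Rosenthal's lemma [7, §I.4]: *if $\pi_n$ are positive measures of uniformly bounded mass, $O_n$ are disjoint measurable sets and $\epsilon>0$, there is an infinite set $S$ of indices such that $\pi_n(\bigcup_{m\in S,\,m\ne n}O_m)\le\epsilon$ for all $n\in S$.*

**Lemma 3.1** *Fix $x$, and suppose that the convergence in (M) fails for some $T$. Then there exist a cost $g\ge0$, a point $\bar u\in U$ with $g(\cdot,\bar u)=0$, a constant $c>0$ and, for infinitely many $n$, controls $\tilde u_n\in\mathcal U_n$ such that*

$$g(y_n(x,t,\tilde u_n),\tilde u_n(t))=0\quad(t\ge0),\qquad \int_0^Tg(y(x,t,\tilde u_n),\tilde u_n(t))\,dt\ge c.$$

**Proof:** All constants below are independent of $n$.

*Step 1: finitely valued controls.* Along a subsequence there are $u_n\in\mathcal U_n$ such that $f_n=K_n*u_n$ stays away from zero in $L^2(0,T;H)$. By Proposition 2.1, $U$ is not compact. It therefore contains infinitely many points at mutual distances at least some $\varepsilon_0>0$.

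For $\varepsilon<\varepsilon_0/2$, let $\mathcal N_n\subset U_n$ be a maximal set of points at mutual distances at least $\varepsilon$. It is finite, and each point of $U_n$ lies within $\varepsilon$ of it. Moreover $\#\mathcal N_n\to\infty$, because the images under $\Pi_n$ of any finite number of the separated points of $U$ are eventually more than $2\varepsilon$ apart.

Rounding $u_n$ to $\mathcal N_n$ changes $f_n$ by at most $2NTe^{\kappa T}\varepsilon$ on $[0,T]$. Fixing $\varepsilon$ small, we may assume that $u_n$ takes its values in $\mathcal N_n$ and that $\int_0^T\|f_n\|^2\ge c_0>0$.

*Step 2: a single delay detects the error.* By Fubini's theorem,

$$c_0\le\int_0^T\int_s^T\langle f_n(t),K_n(s)u_n(t-s)\rangle\,dt\,ds.$$

Choose $s_n$ at which the inner integral is at least $c_0/T$, and set $a_n(t)=K_n(s_n)u_n(t-s_n)$. Since $z_n\to0$ in $L^1(0,T;H)$, for large $n$ we have

$$\int_{s_n}^T\langle\eta_n(x,t,u_n),a_n(t)\rangle\,dt\ge\frac{c_0}{2T}.$$

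Let $\gamma=c_0/(16T^2)$. The integrand is uniformly bounded, so it is at least $4\gamma$ on a set whose measure is bounded below. The range of $\langle y_n(x,t,u_n),a_n(t)\rangle$ is covered by a fixed number of intervals of length $\gamma$. Hence there are $\mu>0$, numbers $\beta_n$, and sets $I_n\subset[s_n,T]$ with $|I_n|\ge\mu$, such that on $I_n$

$$\langle y_n(x,t,u_n),a_n(t)\rangle\le\beta_n-\gamma,\qquad \langle y(x,t,u_n),a_n(t)\rangle\ge\beta_n+2\gamma. \tag{3.3}$$

Changing a control on a subset of $[0,T]$ of measure $\ell$ moves either state by at most $2RNe^{\kappa T}\ell$ on $[0,T]$. Fix $\theta\in(0,1/4]$ so small that a change on a set of measure $6\theta T$ moves the scalar products in (3.3) by at most $\gamma$, with $a_n$ held fixed.

*Step 3: code points.* Fix $\bar u\in U$ and put

$$k_n=\lceil\theta\,\#\mathcal N_n\rceil,\qquad \pi_n(O)=|\{t\in[0,T]:u_n(t)\in O\}|.$$

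We choose recursively a further subsequence and sets $C_n\subset\mathcal N_n$ of $k_n$ points. An open ball of radius $\varepsilon/2$ contains at most one point of $\mathcal N_n$. So, if the next index $n$ is large, at least half of the points of $\mathcal N_n$ are at distance at least $\varepsilon/2$ from $\bar u$ and from all previous sets $C_m$. We also require $\theta\,\#\mathcal N_n\ge1$ and $\|\Pi_n\bar u-\bar u\|\le\varepsilon/4$. Among those points, let $C_n$ consist of the $k_n$ of least $\pi_n$–mass. Since $k_n\le2\theta\,\#\mathcal N_n$, we have $\pi_n(C_n)\le4\theta T$.

The open $\varepsilon/4$–neighbourhoods $O_n$ of the sets $C_n$ are disjoint, and $\pi_n(O_n)=\pi_n(C_n)$. Rosenthal's lemma gives an infinite set $S$ such that $O=\bigcup_{m\in S}O_m$ satisfies

$$\pi_n(O)\le5\theta T\qquad(n\in S).$$

Neither $\bar u$ nor any $\Pi_n\bar u$, $n\in S$, belongs to $O$.

*Step 4: the controls and the cost.* For $n\in S$, let $W_n$ consist of the $k_n$ points of $\mathcal N_n$ at which $u_n(t-s_n)$ spends the most time as $t$ ranges over $I_n$. There is a set $I_n'\subset I_n$ of measure $\theta\mu\le\theta T$ on which $u_n(t-s_n)\in W_n$. Choose a bijection $\phi_n:W_n\to C_n$ and define

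$$\tilde u_n(t)=\begin{cases}\phi_n(u_n(t-s_n))&\text{if }t\in I_n',\\ u_n(t)&\text{if }t\in[0,T]\setminus I_n'\text{ and }u_n(t)\notin O,\\ \Pi_n\bar u&\text{otherwise,}\end{cases}$$

$$g(y,u)=\sup_{n\in S,\ w\in W_n}\Big(1-\frac4\varepsilon\|u-\phi_n(w)\|\Big)_+\min\Big\{\gamma,\big(\langle y,K_n(s_n)w\rangle-\beta_n\big)_+\Big\}.$$

The functions under the supremum are uniformly bounded and uniformly Lipschitz, so $g$ is a cost. At most one of them is nonzero at any point, and $g(y,u)=0$ for $u\notin O$.

For $t\notin I_n'$ we have $\tilde u_n(t)\notin O$, so $g(\cdot,\tilde u_n(t))=0$. For $t\in I_n'$,

$$g(y,\tilde u_n(t))=\min\{\gamma,(\langle y,a_n(t)\rangle-\beta_n)_+\}.$$

On $[0,T]$, the controls $\tilde u_n$ and $u_n$ differ on a set of measure at most $6\theta T$. By (3.3) and the choice of $\theta$, the last expression equals $0$ at $y=y_n(x,t,\tilde u_n)$ and $\gamma$ at $y=y(x,t,\tilde u_n)$. The lemma follows with $c=\gamma\theta\mu$. ■

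We can now prove the main result.

**Theorem 3.2** *Assume (h1)–(h3) and fix $x\in H$. The following are equivalent:*

*(a) Condition (M) holds.*

*(b) The scheme is reliable at $x$ for every cost.*

*(c) For every cost, and any minimizers $u_n^*$ of $J_n(x,\cdot)$ given for infinitely many $n$, one has $J(x,u_n^*)\to v(x)$ along those indices.*

*If $0$ is interior to $U$, they are also equivalent to (F).*

**Proof:** For every $T$,

$$\Delta_n\le L_g\sup_{u\in\mathcal U_n}\int_0^Te^{-\lambda t}\|\eta_n(x,t,u)\|\,dt+\frac{2M_g}\lambda e^{-\lambda T}. \tag{3.4}$$

Thus (a) gives $\Delta_n\to0$, and (b) follows from (3.1), (3.2). To deduce (c) from (b), use $1/n$–optimal controls at the remaining indices.

If (a) fails, take the cost of Lemma 3.1. The constant control $\bar u$ shows that $v(x)=0$. The controls $\tilde u_n$ are optimal for $J_n$, while $J(x,\tilde u_n)\ge ce^{-\lambda T}$. Hence (c) fails. The last assertion follows from Proposition 2.1. ■

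We turn to error estimates. For $\xi>0$ let

$$\psi_\sigma(\xi)=\begin{cases}\xi&\text{if }\sigma<\lambda,\\ \xi\sqrt{\ln(e+1/\xi)}&\text{if }\sigma=\lambda,\\ \xi^{\lambda/\sigma}&\text{if }\sigma>\lambda,\end{cases}$$

and $\psi_\sigma(0)=0$. The next proof combines (2.1) with the splitting of the time axis used in [8, Lemma 3.3].

**Theorem 3.3** *Let $\sigma>\kappa$, and let $\xi_n$ be given by (2.1). There is $C=C(\lambda,\sigma,L_g,M_g)$ such that, for every $u_n\in\mathcal U_n$ which is $\epsilon$–optimal for $J_n(x,\cdot)$,*

$$|v_n(x)-\bar v_n(x)|\le C\psi_\sigma(\xi_n),\qquad 0\le J(x,u_n)-\bar v_n(x)\le\epsilon+2C\psi_\sigma(\xi_n).$$

*If $V_n=V$, then $\bar v_n=v$. If $g(y,\Pi_nu)\le g(y,u)$ on $H\times U$, then $\bar v_n(x)-v(x)\le C\psi_\sigma(\xi_n')$, where*

$$\xi_n'=\frac R{\sqrt{2\sigma}}\sup_{\operatorname{Re}s=\sigma}\|(s-A)^{-1}B(I-\Pi_n)\|.$$

**Proof:** By (2.1), (3.4) and the Cauchy–Schwarz inequality,

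$$\Delta_n\le L_g\xi_n\Big(\int_0^Te^{2(\sigma-\lambda)t}dt\Big)^{1/2}+\frac{2M_g}\lambda e^{-\lambda T}.$$

If $\sigma<\lambda$ or $\xi_n=0$, let $T\to\infty$. Otherwise take $T=\sigma^{-1}(\ln(1/\xi_n))_+$. In all cases $\Delta_n\le C\psi_\sigma(\xi_n)$, and (3.2) applies.

For the last assertion, Plancherel's theorem bounds the $L^2$ norm of $e^{-\sigma t}(y(x,t,u)-y(x,t,\Pi_nu))$ by $\xi_n'$. The same computation then gives $J(x,\Pi_nu)\le J(x,u)+C\psi_\sigma(\xi_n')$ for all $u\in\mathcal U$. ■

To measure the sharpness of this estimate, let $E_n$ be the supremum of $J(0,u_n^*)-\bar v_n(0)$ over all costs with $M_g=L_g=1$ and all minimizers $u_n^*$ of $J_n(0,\cdot)$.

**Theorem 3.4** *Suppose that $0$ is interior to $U$ and $\dim V_n\ge2$. Then, for $0<\alpha\le1$,*

$$E_n\ge c\,\alpha\,e^{-\kappa/\alpha}\,\delta_n(\lambda+\kappa+\alpha). \tag{3.5}$$

*If moreover $\kappa=0$ and $\delta:=\delta_n(\lambda)\in(0,1/e]$, then*

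$$\frac{c\,\delta}{\ln(1/\delta)}\le E_n\le C\,\delta\sqrt{\ln(1/\delta)}. \tag{3.6}$$

*The positive constants $c,C$ do not depend on $n$ or $\alpha$.*

**Proof:** Let $U$ contain the closed ball of radius $r\le1$ about $0$. Put $\tau=\lambda+\kappa+\alpha$, choose $\omega,w$ as in (2.2) with $\sigma=\tau$, and take a unit vector $w'\in V_n$ orthogonal to $w$. Consider the spiral control

$$u(t)=re^{-\alpha t}(\cos(\omega t)\,w+\sin(\omega t)\,w').$$

Write $y(t),y_n(t),\eta(t)$ for the corresponding states and error, with $x=0$. Averaging over the two signs of $w'$ and using (2.3), we see that for one of them

$$\int_0^\infty e^{-\tau t}\|\eta(t)\|\,dt\ge\frac{r\,\delta_n(\tau)}{4(\tau+\alpha)}. \tag{3.7}$$

We claim that $y_n(t)$ is locally a Lipschitz function of $u(t)$, uniformly in $\omega$. With $\zeta(t)=e^{(i\omega-\alpha)t}$,

$$y_n(t)=r\operatorname{Re}[\zeta(t)q(t)],\qquad q(t)=\int_0^t\zeta(-s)e^{sA_n}B_n(w-iw')\,ds.$$

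Both $\|q'(t)\|$ and $\alpha\|q(t)\|$ are at most $2Ne^{(\kappa+\alpha)t}$. Let $d=|\zeta(t)-\zeta(t')|=\|u(t)-u(t')\|/r$, and suppose $d\le e^{-\alpha t}/2$. Comparing moduli gives $\alpha|t-t'|\le2e^{\alpha t}d\le1$. Hence

$$\begin{aligned}\|y_n(t)-y_n(t')\|&\le rd\,\|q(t')\|+re^{-\alpha t}\|q(t)-q(t')\|\\&\le\Lambda e^{(\kappa+\alpha)t}\|u(t)-u(t')\|,\end{aligned} \tag{3.8}$$

where $\Lambda=6(1+N)e^{1+\kappa/\alpha}/\alpha$.

Give $H\times V$ the sum norm, and set

$$Z=\{(y_n(t'),u(t')):t'\ge0\}\cup(H\times\{0\}),\qquad g=\min\{1,\operatorname{dist}(\cdot,Z)\}.$$

Then $\bar v_n(0)=0$, and $u$ minimizes $J_n(0,\cdot)$. Put $m(t)=\Lambda^{-1}e^{-(\kappa+\alpha)t}\|\eta(t)\|$. Since $\|\eta(t)\|\le2Nre^{\kappa t}/\alpha$, we have $m(t)\le re^{-\alpha t}/2$.

Every point of $Z$ is at distance at least $m(t)$ from $(y(t),u(t))$. This is clear if its second component is farther than $re^{-\alpha t}/2$ from $u(t)$. Otherwise it has the form $(y_n(t'),u(t'))$, and (3.8) gives

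$$\|\eta(t)\|\le\Lambda e^{(\kappa+\alpha)t}\big(\|y(t)-y_n(t')\|+\|u(t)-u(t')\|\big).$$

Thus $E_n\ge J(0,u)\ge\int_0^\infty e^{-\lambda t}m(t)\,dt$, and (3.7) yields (3.5).

Let now $\kappa=0$. The upper bound in (3.6) is Theorem 3.3 with $\sigma=\lambda$. Logarithmic convexity and $\delta_n(\lambda/2)\le4N/\lambda$ give

$$\delta_n(\lambda+\alpha)\ge\delta\,\big(\lambda\delta/(4N)\big)^{2\alpha/\lambda}.$$

For $\alpha=1/\ln(1/\delta)$ the right–hand side is at least $c\delta$, and (3.5) gives the lower bound. ■

## 4 The Finite Horizon Problem

Let $g:H\times U\to\mathbb R$ and $\Phi:H\to\mathbb R$ be Lipschitz, and consider

$$J^T(x,u)=\int_0^Tg(y(x,t,u),u(t))\,dt+\Phi(y(x,T,u)).$$

The approximate functional $J_n^T$, the values and reliability are defined as before. Relations (3.1), (3.2) hold with the same proofs. Put

$$m_n=\sup_{u\in\mathcal U_n}\int_0^T\|\eta_n(x,t,u)\|\,dt,\qquad p_n=\sup_{u\in\mathcal U_n}\|\eta_n(x,T,u)\|.$$

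By (2.1), $m_n\le\sqrt T\,e^{\sigma T}\xi_n$.

**Theorem 4.1** *Assume (h1)–(h3) and fix $x$ and $T$. The scheme is reliable for all $g$, with $\Phi=0$, if and only if $m_n\to0$. It is reliable for all $g,\Phi$ if and only if $m_n+p_n\to0$. In particular, it is reliable for all $x,T,g,\Phi$ if and only if (P) holds.*

**Proof:** Sufficiency follows, as in [8], from $|J^T-J_n^T|\le L_gm_n+L_\Phi p_n$. Lemma 3.1 shows that $m_n\to0$ is necessary.

If $p_n\not\to0$, then along a subsequence there are controls $u_n$ whose endpoints $a_n=y_n(x,T,u_n)$ and $b_n=y(x,T,u_n)$ satisfy $\|a_n-b_n\|\ge3c>0$. We separate the two sequences by the argument of Efremovič's lemma (see [2]).

Colour a pair $m<n$ red if $\|a_m-b_n\|<c$, blue if it is not red and $\|a_n-b_m\|<c$, and white otherwise. A red triangle $i<j<k$ would give

$$\|a_j-b_j\|\le\|a_j-b_k\|+\|b_k-a_i\|+\|a_i-b_j\|<3c,$$

and blue triangles are excluded in the same way. By Ramsey's theorem there is an infinite white set $S$.

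Take $g=0$ and $\Phi=\operatorname{dist}(\cdot,\{a_n:n\in S\})$. For $n\in S$, the control $u_n$ is optimal for $J_n^T$ with value $0$, whereas $J^T(x,u_n)\ge c$. These two numbers cannot both tend to the exact value. ■

## 5 Convergence of the Value Functions Alone

We return to the infinite horizon and ask only that $v_n\to v$. For parabolic problems on bounded domains, and for compact control operators, the condition does not change.

**Theorem 5.1** *Suppose that $0$ is interior to $U$ and that $e^{tA}B$ is compact for $t>0$. Then $v_n(x)\to v(x)$ for all $x$ and all costs if and only if (F) holds.*

**Proof:** Sufficiency is contained in Theorem 3.2. Suppose that (F) fails, and fix $\sigma>\lambda+\kappa$. Let $Q_m$ be orthogonal projections of finite rank converging strongly to the identity of $V$. By compactness and dominated convergence,

$$q_m:=\int_0^\infty e^{-\sigma t}\|e^{tA}B(I-Q_m)\|\,dt\to0.$$

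By (2.2), along a subsequence there are $s_n=\sigma+i\omega_n$ and real unit vectors $w_n\in V_n$, $w_n\rightharpoonup w$, with $\|D_n(s_n)w_n\|$ bounded away from zero. Now

$$\|D_n(s_n)\Pi_nw\|\le\int_0^\infty e^{-\sigma t}\|K_n(t)\Pi_nw\|\,dt\to0.$$

We may therefore replace $w_n$ by a small fixed multiple of $w_n-\Pi_nw$. Then $w_n\rightharpoonup0$, and $u_n(t)=\cos(\omega_nt)\,w_n$ is admissible.

For every $m$ we have $\|(s_n-A)^{-1}Bw_n\|\le Rq_m+N\|Q_mw_n\|/(\sigma-\kappa)$, so the left–hand side tends to zero. Hence $(s_n-A_n)^{-1}B_nw_n$ stays away from zero. By the computation leading to (2.3), so does $\int_0^\infty e^{-\sigma t}\|y_n(0,t,u_n)\|\,dt$. Since $\|y_n(0,t,u_n)\|\le Ce^{(\sigma-\lambda)t}$, there is $c>0$ such that, for large $n$ in the subsequence,

$$\int_0^\infty e^{-\lambda t}\min\{1,\|y_n(0,t,u_n)\|\}\,dt\ge c.$$

Take $g(y,u)=L\|Q_mu\|-\min\{1,\|y\|\}$. Whatever $L$ and $m$ are, $\liminf v_n(0)\le-c$. On the other hand, splitting $u=Q_mu+(I-Q_m)u$, we obtain for every $u\in\mathcal U$ and every $T$

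$$\int_0^\infty e^{-\lambda t}\min\{1,\|y(0,t,u)\|\}\,dt\le\frac{e^{-\lambda T}+Re^{\sigma T}q_m}\lambda+\frac{Ne^{(\kappa+\lambda)T}}\lambda\int_0^\infty e^{-\lambda t}\|Q_mu(t)\|\,dt.$$

Choosing $T$, then $m$, then $L$ large gives $v(0)\ge-c/2$. Thus $v_n(0)\not\to v(0)$. ■

For conservative systems the answer is different. We consider the following class, which satisfies (h1)–(h3) with $\kappa=0$.

**(h4)** $H=V=\ell^2(\mathbb N;\mathbb C)$, regarded as a real space, $B=I$, $U$ is the closed unit ball, and $(Ay)_j=i\nu_jy_j$, where

$$0<\nu_1\le G,\qquad 0\le\nu_{j+1}-\nu_j\le G,\qquad \nu_j\to\infty.$$

The spaces $H_n$ and $V_n$ consist of the first $n$ and the first $j_n$ coordinates, with $j_n\le n$ and $j_n\to\infty$. The projections are orthogonal, $B_n$ is the inclusion, and

$$(A_ny)_j=(i\nu_j+d_n(j))y_j,\qquad \operatorname{Re}d_n(j)\le0,\qquad \lim_nd_n(j)=0.$$

After complexification $D_n(s)$ is diagonal. Its entries are $(s-i\nu_j)^{-1}-(s-i\nu_j-d)^{-1}$ with $d=d_n(j)$, and the analogous ones with conjugate eigenvalues. Their suprema on $\operatorname{Re}s=\sigma$ lie between $|d|/(\sigma(\sigma+|d|))$ and $\min\{|d|/\sigma^2,2/\sigma\}$. Hence

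$$\delta_n(\sigma)\asymp\max_{j\le j_n}\min\{1,|d_n(j)|\}. \tag{5.1}$$

**Theorem 5.2** *Assume (h4). Then $v_n(x)\to v(x)$ for all $x$ and all costs if and only if there are real numbers $\epsilon_n\to0$ such that*

$$\max_{j\le j_n}|d_n(j)-i\epsilon_n\nu_j|\to0. \tag{5.2}$$

**Proof:** *Sufficiency.* Put $\varrho=1+\epsilon_n$ and, for $u\in\mathcal U_n$, let $\hat u(t)=u(t/\varrho)$. Then

$$y(x,\varrho t,\hat u)=e^{\varrho tA}x+\varrho\int_0^te^{\varrho(t-s)A}u(s)\,ds.$$

Its distance from $y_n(x,t,u)$ is at most

$$\|e^{\varrho tA}x-e^{tA_n}P_nx\|+|\epsilon_n|t+t^2\max_{j\le j_n}|d_n(j)-i\epsilon_n\nu_j|,$$

which tends to zero. Dominated convergence and a change of variable give $J_n(x,u)=J(x,\hat u)+o(1)$, uniformly in $u$. Hence $\liminf v_n(x)\ge v(x)$, and (3.1) gives convergence.

*Necessity, first step.* Call $(k,l,m)$ *resonant* if $k\le l<m\le j_n$ and $|\nu_k+\nu_l-\nu_m|\le2G$. Put

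$$\Theta_n(k,l,m)=d_n(k)+d_n(l)+\overline{d_n(m)},$$

and let $\theta_n$ be the maximum of $|\Theta_n|$ over the resonant triples. The triples $(1,j-1,j)$ are resonant and all real parts are nonpositive, so

$$|\operatorname{Re}d_n(j)|\le|\Theta_n(1,j-1,j)|\qquad(2\le j\le j_n). \tag{5.3}$$

We show that convergence of the values forces $\theta_n\to0$. Otherwise there is $\theta\in(0,1]$ such that, for infinitely many $n$, some resonant triple $(k_n,l_n,m_n)$ has $|\Theta_n|\ge\theta$. Choose it with $m_n$ minimal. Then $m_n\to\infty$, and $l_n\to\infty$ because $\nu_{m_n}\le2\nu_{l_n}+2G$. By (5.3) and minimality, $|\operatorname{Re}d_n(j)|\le1$ for $j<m_n$ and large $n$. Keep an infinite set $S$ of such indices with $m_n<l_{n'}$ whenever $n<n'$.

The sums

$$Q(y)=\operatorname{Re}\sum_{n\in S}y_{k_n}y_{l_n}\bar y_{m_n},\qquad Q_1(y)=\operatorname{Re}\sum_{n\in S}i(\nu_{k_n}+\nu_{l_n}-\nu_{m_n})y_{k_n}y_{l_n}\bar y_{m_n}$$

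are continuous cubic forms on $H$, since the $l_n$ are distinct and the $m_n$ are distinct. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[0,1]$. Set $F=\chi(\|y\|^2)Q$ and $F_1=\chi(\|y\|^2)Q_1$, so that $DF(y)Ay=F_1(y)$ on $D(A)$. We use the null Lagrangian

$$g(y,u)=\lambda F(y)-F_1(y)-DF(y)u,$$

which is bounded and Lipschitz on $H\times U$.

Along exact trajectories $\frac d{dt}F(y)=F_1(y)+DF(y)u$, as one sees by truncating to finitely many coordinates and passing to the limit. Thus $J(0,u)=F(0)=0$ for every $u$, and $v(0)=0$. Along approximate trajectories the same computation gives

$$J_n(0,u)=\int_0^\infty e^{-\lambda t}DF(y_n)(A_n-A)y_n\,dt. \tag{5.4}$$

Fix $n\in S$, and write $(k,l,m)$ for its triple and $\Theta=\Theta_n(k,l,m)$. Let $\varphi(t)=1-e^{-t}$. We prescribe a trajectory $Y$ whose only nonzero coordinates are $Y_j(t)=c_j\varphi(t)e^{i\omega_jt}$, $j\in\{k,l,m\}$. For $j=k,l$ take $c_j=1/2$ and $\omega_j=\nu_j+\operatorname{Im}d_n(j)$, and put

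$$\omega_m=\omega_k+\omega_l,\qquad c_m=-\frac{\Theta}{2|\Theta|(1+2G+|\Theta|)}.$$

The number $|i\omega_j-i\nu_j-d_n(j)|$ is at most $1$ for $j=k,l$, and at most $2G+|\Theta|$ for $j=m$. Since $\varphi+\varphi'=1$, each coordinate of $u=Y'-A_nY$ has modulus at most $1/2$. Hence $u\in\mathcal U_n$, and also $\|Y\|<1$.

On the span of these coordinates, $Q$ reduces to its $n$–th term. Indeed, for $n'>n$ the coordinate $m_{n'}$ vanishes, and for $n'<n$ the distinct indices $l_{n'},m_{n'}<l$ cannot both equal $k$. Therefore (5.4) gives

$$J_n(0,u)=\int_0^\infty e^{-\lambda t}\operatorname{Re}(\Theta\,Y_kY_l\bar Y_m)\,dt=-\frac{|\Theta|}{8(1+2G+|\Theta|)}\int_0^\infty e^{-\lambda t}\varphi^3\,dt.$$

As $|\Theta|\ge\theta$, this contradicts $v_n(0)\to0$.

*Necessity, second step.* By (5.3), $\operatorname{Re}d_n(j)\to0$ uniformly for $j\le j_n$. The function $f=\operatorname{Im}d_n$ is almost additive on resonant triples, and we conclude by a variant of Hyers' doubling argument [11].

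Each interval $((q-1)G,qG]$, $q\ge1$, contains a frequency. Let $\iota(q)$ be the first index of such a frequency, and let $\nu_{j_n}$ lie in the $p$–th interval. Define

$$\epsilon_n=\frac{f(\iota(p))}{pG},\qquad \hat f(q)=f(\iota(q))-\epsilon_nqG\quad(1\le q\le p).$$

For $q\le q'$ and $q+q'\le p$ the triple $(\iota(q),\iota(q'),\iota(q+q'))$ is resonant. Thus

$$|\hat f(q)+\hat f(q')-\hat f(q+q')|\le\theta_n,\qquad \hat f(p)=0.$$

Let $X=\max|\hat f|$. Then $|\hat f(q)|\le(X+\theta_n)/2$ for $q\le p/2$, and $|\hat f(q)|\le|\hat f(p-q)|+\theta_n$ for $p/2<q<p$. Hence $X\le3\theta_n$. Since $\iota(1)=1$, this also shows that $\epsilon_n\to0$.

Finally, if $j\le j_n$ and $\nu_j$ lies in the $q$–th interval, then either $j=\iota(q)$ or $(1,\iota(q),j)$ is resonant. In both cases

$$|f(j)-\epsilon_n\nu_j|\le4\theta_n+|d_n(1)|+G|\epsilon_n|,$$

which proves (5.2). ■

## 6 General Remarks and Examples

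The costs in Lemma 3.1 and Theorem 3.4 have several approximate optimal controls, and we show that one of them performs badly. This is the exact converse of [8, Theorem 5.1], which allows any optimal control. No such choice is involved in Section 5. We have not characterized convergence of the values alone outside the two classes treated there, and Theorem 3.4 does not cover scalar controls. For a particular problem with smooth optimal controls, [8, Theorem 3.4] may give a better rate than our worst–case bounds.

**Example 1** *Condition (F) Does Not Imply (P)*

Let $H=V=\bigoplus_{n\ge1}\mathbb R^{n^2+n}$ and $B=I$, and let $U$ be the unit ball. On the $n$–th block put $A=n^2(\Sigma-I)$, where $\Sigma$ is the nilpotent right shift. Let $V_n$ consist of the first $n$ blocks, and obtain $H_n$ from $V_n$ by removing its last $n$ coordinates. Use orthogonal projections, $A_n=P_nA$ and $B_n=P_n$.

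The kernel of $P_n$ is invariant, so $e^{tA_n}P_n=P_ne^{tA}$, and (h1)–(h3) hold with $\kappa=0$. The matrix $D_n(s)$ consists of the last $n$ rows of $\sum_jn^{2j}(s+n^2)^{-j-1}\Sigma^j$. Its entries have modulus at most $n^{-2}$. Hence $\delta_n(\sigma)^2\le n(n^2+n)n^{-4}\le2/n$, and (F) holds.

Let $p$ be the normalized indicator of the removed coordinates, and take $u(\frac12-t)=e^{tA^*}p$ for $0\le t\le\frac12$. Then

$$\langle\eta_n(0,\tfrac12,u),p\rangle=\int_0^{1/2}\|e^{tA^*}p\|^2dt.$$

The vector $e^{tA^*}p$ is the expectation of $p$ shifted $X$ places to the left, where $X$ is a Poisson variable of mean $n^2t$. By Chebyshev's inequality, $|X-n^2t|\le n$ with probability at least $1/2$. On this event no entry leaves the block, if $n\ge2$.

So the entries of $e^{tA^*}p$ in a window of at most $3n$ coordinates add up to at least $\sqrt n/2$. This gives $\|e^{tA^*}p\|^2\ge1/12$ and $\|\eta_n(0,\frac12,u)\|\ge1/24$. Thus (P) fails, although the scheme is reliable for every discounted cost.

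**Example 2** *Transport Equation, Finite Difference Approximation*

Consider $y_t=y_z+u$ for real functions of mean zero on the circle, with $u(t)$ in the unit ball of $L^2$. In Fourier coordinates, $\nu_j=j$. Take a grid of step $h=2\pi/(2n+1)$, identify grid functions with their trigonometric interpolants, and restrict the controls to wave numbers $j\le j_n$.

A difference scheme of order $p\ge1$ has eigenvalues $h^{-1}a(jh)$, where $a$ is a trigonometric polynomial with

$$a(\vartheta)=i\vartheta+c\,\vartheta^{p+1}+O(\vartheta^{p+2}),\qquad c\ne0.$$

We assume the stability condition $\operatorname{Re}a\le0$. Then (h4) holds, with $|d_n(j)|\le Ch^pj^{p+1}$.

If $h^pj_n^{p+1}\to0$, then (F) holds by (5.1). Otherwise, along a subsequence we can choose integers $k\le j_n/2$ with $h^pk^{p+1}\to c_1>0$. Then

$$d_n(2k)-2d_n(k)\to(2^{p+1}-2)\,c\,c_1\ne0,$$

which excludes (5.2). Therefore *the values converge for all initial states and all costs if and only if*

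$$j_n=o\big(h^{-p/(p+1)}\big),$$

and the scheme is then reliable.

The threshold is $h^{-1/2}$ for the upwind scheme and $h^{-2/3}$ for centred differences. Without filtering, every such scheme fails for some smooth cost, so the hypothesis (P) of [8, Theorem 3.2] cannot simply be dropped. Filtering is a familiar remedy in the controllability of discrete waves, where on uniform grids a cutoff of order $1/h$ suffices [12].

The scheme $A_n=(1+n^{-1/2})A$, with $j_n=n$, satisfies (5.2) but not (F). Its values converge for every cost, but its optimal controls need not be minimizing.

Finally, return to a difference scheme of order $p$, with $j_n=n$, and let $(Bu)_j=(B_nu)_j=j^{-\beta}u_j$, $\beta>0$. As in (5.1), for every $\sigma>0$,

$$\delta_n(\sigma)\asymp\max_{j\le n}j^{-\beta}\min\{1,|d_n(j)|\}\asymp h^{\min\{p,\ \beta p/(p+1)\}}.$$

The lower bound is attained at $j=1$ or at $j\approx h^{-p/(p+1)}$. By Theorem 3.3 with $\sigma=\lambda/2$ and (3.5) with $\alpha=1$, this is the exact order of $E_n$, with no logarithmic factor.

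**Example 3** *Heat Equation, Finite Element Approximation*

Let $A$ be the Dirichlet Laplacian on a convex polygon $\Omega$. Take $H=V=L^2(\Omega)$, $B=I$, and let $U$ be a ball about $0$. Let $H_n=V_n$ be piecewise linear elements on a shape–regular mesh of size $h$, with the Galerkin operator $A_n$, orthogonal projections and $B_n=I$.

The nonnegative self–adjoint operators $\mathcal T=-A^{-1}$ and $\mathcal T_n=-A_n^{-1}P_n$ satisfy the classical estimate $\|\mathcal T-\mathcal T_n\|\le Ch^2$ (see [15]). Moreover

$$(s-A)^{-1}-(s-A_n)^{-1}P_n=(I+s\mathcal T_n)^{-1}(\mathcal T-\mathcal T_n)(I+s\mathcal T)^{-1}.$$

The outer factors are contractions for $\operatorname{Re}s>0$. Restricting this identity to $V_n$ and to its orthogonal complement gives $\delta_n(\sigma),\ \xi_n'\le Ch^2$. Since $(I+s\mathcal T)^{-1}x=-A(s-A)^{-1}x$, Plancherel's theorem also gives

$$\|e^{-\sigma t}z_n(x,t)\|_{L^2(0,\infty)}\le Ch^2\|Ae^{tA}x\|_{L^2(0,\infty)}\le Ch^2\|\nabla x\|.$$

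Let $g(y,u)=\gamma(y)+\|u\|^2$, with $\gamma$ bounded and Lipschitz but not necessarily convex. Theorem 3.3 with $\sigma=\lambda/2$ yields

$$|v_n(x)-v(x)|\le C(1+\|\nabla x\|)\,h^2\qquad(x\in H_0^1(\Omega)).$$

The same bound holds for the excess cost of any approximate optimal control. In [8, Example 2] this order is obtained for $x\in D(A^2)$, assuming that the exact and approximate optimal controls belong to $C^1([0,\infty);D(A))$.
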